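# Exact Identifiability Thresholds for Power Spectra Separation With Corrupt Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parallel factor analysis (PARAFAC) can recover the spectra and directions of $K$ emitters from $N$ receivers when up to $P$ reports are corrupt. The guarantee of Fu, Sidiropoulos, Tranter and Ma requires $N-2P$ receivers to satisfy a Kruskal-type condition. We find the exact threshold for their robust criterion with a Vandermonde steering matrix. We assume noiseless data, additive interference outside the signal subspace, symmetric consecutive lags, distinct steering vectors, and path gains that have a density. If the interference is independent of the gains, the criterion succeeds almost surely against every such interference if and only if $N-P\ge2$ and $(N-P)\gamma\ge K+1$. Here $\gamma$ is an explicit integer determined by the scene. More generally, we determine exactly how many real measurements of the gains a jammer needs to defeat the criterion. For the unconstrained criterion and independent interference, $N-2P$ can be replaced by $N-P-1$ in Kruskal's condition, and the threshold for stable recovery is within one receiver of the uncorrupted threshold.

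**Index Terms**—Spectra separation, emitter localization, tensor factorization, identifiability, robust estimation, jamming.

## I. INTRODUCTION

A network of radios can share the spectrum more effectively if it knows which emitter occupies which band, and where that emitter lies. Fu, Sidiropoulos, Tranter and Ma [1] showed that these quantities are the factors of a PARAFAC model to which each receiver contributes one slice. A jammed receiver spoils its whole slice. They therefore proposed a criterion that may discard $P$ of the $N$ slices.

Their main result, [1, Theorem 2], rests on a count. Among the retained slices at least $N-2P$ are clean, and a uniqueness theorem of Kruskal type [3]–[5] is applied to these. The subsequent result [2, Claim 1], for generic factors, also needs a clean majority. For uncorrupted data with a Vandermonde factor, much weaker uniqueness conditions follow from spatial smoothing, as shown by Sørensen and De Lathauwer [6]. They parallel the partial realization theory of Tether and Kalman [7], [8]. Inserting them into the count improves the rank condition, but the loss of $2P$ receivers remains.

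Corrupt majorities can be tolerated in other problems. Examples are subspace recovery with outliers in general position [9], and regression and principal component analysis with oblivious outliers [10]. A related factor of two separates worst-case from almost-sure recovery in analog compression [11]. To our knowledge, no exact threshold is available for the model of [1]. In that model the interference can be tailored to the true spectra and directions, and fewer than $K$ slices may be retained.

**Contributions:** We let the jammer know the spectra, the directions, and $d$ exact real measurements of the path gains. Our first result, Theorem 1, is a necessary and sufficient condition for almost-sure success of the Vandermonde-constrained criterion. Under the assumptions of Section II, it applies to every $d$ and every scene, with no genericity of the spectra or directions. It shows that a corrupt slice still constrains every model that tries to explain it.

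The second contribution concerns the unconstrained criterion. Theorem 2 replaces $N-2P$ by $N-P-d-1$ in Kruskal's condition. It also gives conditions beyond Kruskal's under which uniqueness for $N-P-d$ clean receivers suffices. Theorem 3 shows that if $n_0$ clean receivers allow stable recovery, then $N-P-d\ge n_0+1$ is enough. These proofs use the Koszul flattenings of Landsberg and Ottaviani [12], which were applied to uncorrupted generic tensors in [13], and a degeneration argument.

*Notation:* $\otimes$ and $\odot$ are the Kronecker and Khatri–Rao products, and $\mathcal R(X)$ is the range of $X$. The Kruskal rank $k_X$ is the largest $k$ such that every $k$ columns of $X$ are independent. "Null" and "almost every" refer to Lebesgue measure.

## II. BASIC SETUP AND SIGNAL MODEL

With $L$ spatial lags and $F$ frequency bins, the reports $g_1,\dots,g_N\in\mathbb C^{LF}$ are the columns of
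$$G=WB^T+E,\qquad W=\Phi\odot S. \tag{1}$$
The columns $s_k$ of $S\in\mathbb R^{F\times K}$ are the power spectra. The gain matrix $B=[b_{ik}]\in\mathbb R^{N\times K}$ has rows $\beta_i^T$. Receiver $i$ is *corrupt* if the column $e_i$ of $E$ is nonzero, and *clean* otherwise. Throughout, $L=2q+1\ge3$, $F\ge2$, $1\le P<N$, and the following hold.

- **(A1)** The scene $(\Phi,S)$ is fixed. The columns of $\Phi$ are $\phi_k=\phi(z_k)$, where $\phi(z)=[z^{-q},\dots,z^q]^T$ and the $z_k$ are distinct points of the unit circle. No column of $S$ is zero.
- **(A2)** $B$ has a probability density.
- **(A3)** $E$ has at most $P$ nonzero columns, and none of them lies in $\mathcal R(W)$.

The last requirement is unavoidable, since interference in $\mathcal R(W)$ merely changes $\beta_i$. The criterion of [1] is
$$\min_{\Phi',S',B',Q}\ \|G-(\Phi'\odot S')B'^T-Q\|_F^2\quad\text{s.t. $Q$ has at most $P$ nonzero columns}, \tag{2}$$
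where the factors are complex and have $K$ columns. In the *Vandermonde criterion*, each column of $\Phi'$ equals $\phi(z)$ for some $z\ne0$. In the *unconstrained criterion*, $\Phi'$ is free.

A receiver is *retained* if its column of $Q$ is zero. The criterion *succeeds* if every optimal solution has two properties:

1) $\Phi'$, $S'$ and the retained rows of $B'$ equal the true ones, up to a common column permutation and scaling.
2) No corrupt receiver is retained.

Theorem 2 of [1] gives almost-sure success when
$$\mathcal R(E)\cap\mathcal R(W)=\{0\} \tag{3}$$
and
$$\min\{N-2P,K\}+\min\{L+k_S,2K\}\ge2K+2. \tag{4}$$
For $L\le K$, (4) is Kruskal's condition and applies to both criteria. For $L>K$ it must be read for the Vandermonde criterion. For instance, it allows $K=2$ and $s_1=s_2$, in which case the unconstrained model is a nonunique matrix factorization. We therefore treat both criteria.

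It remains to specify how $E$ may depend on $B$.

**Definition 1:** The interference is *$d$-informed* if $E=\psi(h(B),\xi)$, where

- $h$ is a $C^1$ map into $\mathbb R^d$ whose Jacobian has locally constant rank, defined on an open set with null complement;
- $\xi$ is a random vector such that $B$ has a density conditionally on $\xi$;
- $\psi$ is any Borel map whose values satisfy (A3).

A criterion is *$d$-robust* if it succeeds with probability one against every $d$-informed interference.

All three objects may depend on the scene. Every real-analytic $h$ qualifies after a closed null set is removed. The case $d=0$ includes any fixed $E$ and any $E$ independent of $B$. It also includes a jammer who sees a quantized copy of $B$, or $B$ plus independent noise with a density. The case $d=NK$ includes a jammer who knows $B$ exactly.

## III. THE VANDERMONDE CRITERION

### A. The Exact Threshold

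Let $Z=\mathrm{Diag}(z_1,\dots,z_K)$, and let $O_\ell$ be the vertical stack of $S,SZ,\dots,SZ^{\ell-1}$. Define
$$\nu=\min\{\ell:\operatorname{rank}O_\ell=K\},\qquad \gamma=\max\{L-\nu,0\}.$$
Thus $\nu$ is the observability index of $(S,Z)$, and $\gamma$ counts the spare lags. We have
$$\nu\le K-\operatorname{rank}S+1. \tag{5}$$
Indeed, if $O_\ell$ and $O_{\ell+1}$ have equal rank, their common kernel is $Z$-invariant. A nonzero invariant subspace contains a coordinate vector, which would give a zero column of $S$. So the rank increases strictly until it reaches $K$.

**Theorem 1:** *Assume (A1)–(A3), let $d\ge0$, and put*
$$d^\star=\begin{cases}\infty,&(N-2P)\gamma\ge K,\\ (N-P)\gamma-K,&(N-2P)\gamma<K\text{ and }N>2P,\\ \min\{(N-P)\gamma-K,\ N-P-1\},&N\le2P.\end{cases} \tag{6}$$
*The Vandermonde criterion is $d$-robust if and only if $d<d^\star$. In particular, it is $0$-robust if and only if*
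$$N-P\ge2\quad\text{and}\quad(N-P)\gamma\ge K+1. \tag{7}$$
*For $d\ge d^\star$, failure occurs with positive probability under a $d$-informed interference that also satisfies (3). If the entries of $S$ and $B$ are positive, the false solution can be chosen with positive spectra, positive gains and unit-modulus generators.*

The proof is given in Appendix A. Sufficiency in the first line of (6) is essentially the combination of [1] with [6]–[8]. The other two lines, and the matching attacks, are the new content.

### B. Remarks on the Threshold

**Remark 1:** Every case covered by (4) falls in the first line of (6). With $c=\min\{N-2P,K\}$, (4) and (5) give $c\ge2$ and $\gamma\ge K+1-c$, so that $c\gamma\ge K$. Assumption (3) is also weakened to (A3).

**Remark 2:** Take $N=30$, $L=7$ and $K=20$ linearly independent spectra, so that $\gamma=6$. Condition (4) allows $P\le7$. Combining [1] with [6] allows $P\le13$. The true limit for independent interference is $P\le26$. In between, the number of measurements that a jammer needs is as follows.

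| $P$ | $\le13$ | 14 | 15 | 20 | 26 | $\ge27$ |
|---|---|---|---|---|---|---|
| $\max\{d^\star,0\}$ | $\infty$ | 76 | 14 | 9 | 3 | 0 |

Table IV of [1] reports good results for $(N,P,K,L)=(12,6,3,7)$, where (4) fails. For the noiseless version of that setting, $d^\star=5$.

**Remark 3:** For $d=0$ and $\gamma\ge1$, the proof gives a test that does not require $P$. Almost surely, a set of $\max\{2,\lfloor K/\gamma\rfloor+1\}$ receivers is clean if and only if its block Hankel matrix (8) has rank at most $K$. When $\gamma>K/2$, it is enough to test pairs.

## IV. THE UNCONSTRAINED CRITERION

### A. Conditions on the Kruskal Ranks

A competing model now need not be shift invariant, so Hankel matrices no longer control it. Put $\kappa=k_\Phi+k_S-K-1$, where $k_\Phi=\min\{L,K\}$.

**Theorem 2:** *Assume (A1)–(A3), and let $m=N-P-d$. The unconstrained criterion is $d$-robust in each of the following cases:*

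*(a) $\min\{m-1,K\}+k_\Phi+k_S\ge2K+2$.*

*(b) The uncorrupted model with $m$ receivers has an essentially unique unconstrained decomposition for almost every gain matrix, and either $m\ge K+1$, or $\kappa\ge1$ and $m\lceil\kappa/3\rceil\ge K+1$.*

The proof is given in Appendix B. For $d=0$, the uniqueness assumed in (b) is what an oracle holding $N-P$ clean reports would need.

**Remark 4:** Let $L,F\le K$ and $L+F\ge K+2$. Take $[S]_{f,k}=(t_k+t_0)^{f-1}$, where the $t_k$ are the real coordinates of Appendix A-C and $t_0$ is large. Then $k_S=F$, $\nu=K-F+1$ and $\gamma=\kappa$. The false solutions of Theorem 1 are feasible for the unconstrained criterion, so $(N-P)\kappa\ge K+1$ is necessary. For these scenes and $d=0$, the last inequality in (b) is therefore within a factor of three of a necessary one. If also $\kappa=1$ and $N-2P<K$, then (a) is necessary as well as sufficient, for every $d$.

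### B. Stable Recovery for Arbitrary Scenes

An unconstrained PARAFAC cost can tend to zero along diverging factors, so it is natural to consider minimizing sequences as well. We say that the criterion *succeeds stably* if $\Phi'\odot S'\to W$, after permuting and scaling columns, along every feasible sequence whose cost tends to zero. Let $n_0$ be the least number of receivers for which plain PARAFAC fitting ($E=Q=0$) succeeds stably for almost every gain matrix.

**Theorem 3:** *Assume (A1)–(A3). If $N-P-d\ge n_0+1$, the unconstrained criterion is $d$-robust, and it succeeds stably with probability one against every $d$-informed interference. If $N-P<n_0$, stable success fails for $E=0$ on a non-null set of gains.*

The proof is given in Appendix C. For $d=0$, this locates the threshold to within one receiver of $n_0$. We do not give a closed formula for $n_0$.

## V. CONCLUSION

We have determined exactly when the Vandermonde-constrained robust PARAFAC criterion identifies the spectra, the directions and the corrupt receivers in the noiseless additive model. The loss of $2P$ receivers is needed only against a jammer with enough exact information about the gains, and (6) says how much is enough. For the unconstrained criterion and independent interference, stable recovery costs at most one receiver beyond the $P$ that are discarded. These results concern the criterion itself and do not address the convergence of alternating least squares.

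## APPENDIX A
## PROOF OF THEOREM 1

Write $n=N-P$. A model $(\Phi',S')$ *fits* a set $\mathcal T$ of receivers if $g_i\in\mathcal R(\Phi'\odot S')$ for all $i\in\mathcal T$. It is *correct* if it equals $(\Phi,S)$ up to a common column permutation and scaling.

The optimal value of (2) is zero, so every optimal solution fits at least $n$ receivers. Suppose $W$ has full column rank. A correct model then determines the retained gains, and by (A3) it fits no corrupt receiver. In this situation it suffices to show that *every model fitting $n$ receivers is correct*.

We use three standard facts [14]:

- The real points of a complex algebraic set of dimension $r$ form a finite union of smooth manifolds of dimension at most $r$.
- Sets defined by first-order formulas over $\mathbb R$ are semialgebraic.
- A null semialgebraic set lies in the zero set of a nonzero polynomial.

### A. Three Lemmas

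Let $\gamma\ge1$. Absorb the factors $z_k^{-q}$ into the columns of $S$, and do likewise for competing models. This leaves $\nu$ unchanged and gives $W=O_L$, which has full column rank.

For $y\in\mathbb C^{LF}$ with blocks $y_0,\dots,y_{L-1}\in\mathbb C^F$, let $H(y)$ be the matrix whose column $j$ stacks $y_j,\dots,y_{j+\nu}$, for $0\le j<\gamma$. Then
$$H_{\mathcal T}:=[H(g_i)]_{i\in\mathcal T}=O_{\nu+1}C_{\mathcal T}+[H(e_i)]_{i\in\mathcal T},\qquad C_{\mathcal T}=[Z^j\beta_i]_{i\in\mathcal T,\ 0\le j<\gamma}. \tag{8}$$
Row $k$ of $C_{\mathcal T}$ is $(b_k\otimes a_k)^T$, where $b_k=(b_{ik})_{i\in\mathcal T}$ and $a_k=[1,z_k,\dots,z_k^{\gamma-1}]^T$.

**Lemma 1:** *For almost every $B$ and every $\mathcal T$, any set of at most $|\mathcal T|\gamma$ rows of $C_{\mathcal T}$ is independent.*

*Proof:* Assign the chosen rows to the receivers in $\mathcal T$, at most $\gamma$ to each. Let $b_k$ be the coordinate vector of the receiver assigned to row $k$. These rows then form a block diagonal matrix with Vandermonde blocks of full row rank. Hence one of their maximal minors is a nonzero polynomial in $B$. ∎

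Let $\mathcal G$ be the set of $B$ for which the conclusion of Lemma 1 holds.

**Lemma 2:** *(i) If all columns of $H(y)$ lie in $\mathcal R(O_{\nu+1})$, then $y\in\mathcal R(W)$.*

*(ii) If a Vandermonde model fits $\mathcal T$, then $\operatorname{rank}H_{\mathcal T}\le K$.*

*(iii) If in addition $\mathcal T$ is clean and $\operatorname{rank}C_{\mathcal T}=K$, that model is correct.*

*Proof:* (i) Write column $j$ as $O_{\nu+1}x_j$. Consecutive columns overlap in $\nu$ blocks, so $O_\nu Zx_j=O_\nu x_{j+1}$. Thus $x_{j+1}=Zx_j$ and $y=O_Lx_0$.

(ii) The competing model gives a factorization $H_{\mathcal T}=O'_{\nu+1}C'_{\mathcal T}$ with inner dimension $K$.

(iii) This is the usual shift argument [6]. Here $\mathcal R(H_{\mathcal T})=\mathcal R(O_{\nu+1})$, so $O'_{\nu+1}=O_{\nu+1}X$ with $X$ invertible. Comparing the first and last $\nu$ blocks gives $XZ'=ZX$. The $z_k$ are distinct, so $X$ is a scaled permutation matrix. The first block gives $S'=SX$. ∎

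The next lemma does not require $\gamma\ge1$.

**Lemma 3:** *For each $E$ satisfying (A3), let $\mathcal X_E\subset\mathbb R^{N\times K}$ lie in a complex algebraic set of codimension at least $d+1$. Suppose $\{(B,E):B\in\mathcal X_E\}$ is Borel. Then $\Pr(B\in\mathcal X_E)=0$ for every $d$-informed interference.*

*Proof:* Condition on $\xi$. By the constant rank theorem, the domain of $h$ is covered by countably many $C^1$ charts $(x,y)\in\mathbb R^r\times\mathbb R^{NK-r}$, with $r\le d$, in which $h$ depends only on $x$. Fixing $x$ fixes $E$. The corresponding slice has dimension at least $NK-d$, while $\mathcal X_E$ lies in finitely many manifolds of smaller dimension. So $\mathcal X_E$ is null in the slice. Fubini's theorem and the conditional density of $B$ finish the proof. ∎

### B. Sufficiency

Let $d<d^\star$, which forces $\gamma\ge1$. There are finitely many sets $\mathcal T$ of size $n$, so we may fix one.

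*Case 1: $(N-2P)\gamma\ge K$.* The set $\mathcal T$ contains $N-2P$ clean receivers. Apply Lemmas 1 and 2(iii) to them.

*Case 2: $d^\star<\infty$.* Now $n\gamma>K$, so the same lemmas apply whenever $\mathcal T$ is clean. We show that, almost surely, no model fits $\mathcal T$ if it contains a corrupt receiver.

Fix an $E$ that has a nonzero column in $\mathcal T$, and put
$$\mathcal X_E=\{B\in\mathcal G:\operatorname{rank}H_{\mathcal T}\le K\}.$$
For all other $E$, put $\mathcal X_E=\emptyset$. Let $H_E=[H(e_i)]_{i\in\mathcal T}$. By (A3) and Lemma 2(i), there is a vector $p$ with
$$p^TO_{\nu+1}=0,\qquad x^T:=p^TH_E\ne0.$$
Put $D=O_{\nu+1}^\dagger H_E$, where $\dagger$ denotes the pseudoinverse. Neither $x$ nor $D$ depends on $B$, and
$$\begin{bmatrix}O_{\nu+1}^\dagger\\ p^T\end{bmatrix}H_{\mathcal T}=\begin{bmatrix}C_{\mathcal T}+D\\ x^T\end{bmatrix}.$$
For $B\in\mathcal X_E$, these $K+1$ rows are dependent. Since $x\neq0$, there are $\lambda\in\mathbb C^K\setminus\{0\}$ and $\mu\in\mathbb C$ such that
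$$\sum_k\lambda_k\,b_k\otimes a_k=\mu x-D^T\lambda. \tag{9}$$

Fix the support $\mathcal I$ of $\lambda$, let $r=|\mathcal I|$, and normalize one nonzero entry of $\lambda$ to one. The pair $(\lambda,\mu)$ then has $r$ free parameters. For each such pair, (9) is an affine system in $B\in\mathbb C^{N\times K}$. Its linear part has image $\mathbb C^n\otimes\operatorname{span}\{a_k:k\in\mathcal I\}$, of dimension $n\min\{r,\gamma\}$. Hence the matrices $B$ that satisfy (9) with this support lie in an algebraic set of codimension at least
$$n\min\{r,\gamma\}-r\ \ge\ \begin{cases}n\gamma-K,&r\ge\gamma,\\ n-1,&r<\gamma.\end{cases} \tag{10}$$

If $N>2P$, then $\mathcal T$ contains a clean receiver $i$. Both $x^T$ and $D$ vanish in the columns belonging to $i$, so (9) gives $\lambda^TC_{\{i\}}=0$. For $B\in\mathcal G$ this forces $r>\gamma$, and only the first line of (10) occurs.

In either regime, $\mathcal X_E$ lies in an algebraic set of codimension at least $d^\star\ge d+1$. Lemmas 3 and 2(ii) complete the argument.

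### C. Necessity

Let $d\ge d^\star$, and return to the real matrix $S$ of (A1). We first pass to real coordinates. Choose $|\omega|=1$ with $-\omega\notin\{z_k\}$. Write $z=\omega(1+\iota t)/(1-\iota t)$, where $\iota^2=-1$, so that the $z_k$ correspond to distinct real numbers $t_k$.

The polynomials $(1+\iota t)^a(1-\iota t)^{\ell-1-a}$, $0\le a<\ell$, form a basis of the polynomials of degree less than $\ell$. Thus there are invertible matrices $R_\ell$ with
$$[1,\dots,z^{\ell-1}]^T=(1-\iota t)^{1-\ell}R_\ell[1,\dots,t^{\ell-1}]^T.$$
In particular,
$$\phi(z)=\omega^{-q}(1+t^2)^{-q}R_L[1,\dots,t^{L-1}]^T.$$
Apply $\omega^qR_L^{-1}\otimes I_F$ to all reports, and absorb the positive weights $(1+t_k^2)^{-q}$ into $S$. This preserves $\nu$, exact fits, (A3) and (3). We may therefore assume that $Z=\mathrm{Diag}(t_1,\dots,t_K)$ and $W=O_L$ are real. Models with real generators transform back to models with unit-modulus generators.

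Choose a real $u\ne0$ with $O_{\nu-1}u=0$; if $\nu=1$, any nonzero $u$ will do. Then $SZ^{\nu-1}u\ne0$. For real $v$, put $Z_v=Z+uv^T$. If $v$ is small, then $Z_v=XZ'X^{-1}$, where $Z'$ is real diagonal and $X$ is real and close to the identity. The vectors with blocks $SZ_v^\ell\beta_i$ are thus generated by a Vandermonde model with spectra $SX$ and gains $X^{-1}\beta_i$. Positive entries remain positive for small $v$.

Telescoping, and using $SZ^au=0$ for $a\le\nu-2$, gives
$$SZ_v^\ell\beta_i-SZ^\ell\beta_i=\sum_{j=0}^{\ell-\nu}SZ^{\ell-1-j}u\,\rho_{ij},\qquad\rho_{ij}=v^TZ_v^j\beta_i. \tag{11}$$
By (6), one of the following cases applies.

*Case 1: $\gamma=0$.* The sum in (11) is empty for all $\ell<L$. Take $E=0$ and $v=\varepsilon u$ with small $\varepsilon\neq0$. The perturbed model fits all reports. Its generators are wrong, because $\operatorname{tr}Z_v\ne\operatorname{tr}Z$.

*Case 2: $\gamma\ge1$ and $d\ge n\gamma-K$.* Stack (11) over $0\le\ell<L$. The right side becomes $\Lambda\rho_i$, where $\rho_i=(\rho_{ij})_{0\le j<\gamma}$ and $\Lambda$ is a fixed matrix. The first $\nu$ block rows of $\Lambda$ vanish. The remaining ones are block triangular, with $SZ^{\nu-1}u$ on the diagonal. Hence $\Lambda$ is injective. Since $O_\nu$ is injective, we also have $\mathcal R(\Lambda)\cap\mathcal R(W)=\{0\}$.

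Order the pairs $(i,j)$ with $1\le i\le n$ and $0\le j<\gamma$ lexicographically. Let $\mathcal J$ consist of the first $K'=\min\{K,n\gamma\}$ pairs. Restrict $v$ to have support in its first $K'$ coordinates.

At $v=0$ we have $\rho_{\mathcal J}=0$, and the Jacobian of $\rho_{\mathcal J}$ in $v$ is $[b_{ik}t_k^j]_{(i,j)\in\mathcal J,\,k\le K'}$. Its determinant is a nonzero polynomial in $B$: assigning source $k$ to receiver $\lceil k/\gamma\rceil$ makes it block diagonal with square Vandermonde blocks. Choose $B_0$ in the support of the law of $B$ at which this determinant is nonzero. If the gains are positive, choose $B_0$ positive.

By the analytic implicit function theorem, there is a ball $\mathcal B$ around $B_0$ on which, for every sufficiently small $\varepsilon>0$, the equation
$$\rho_{\mathcal J}(v,B)=[0,\dots,0,\varepsilon]^T$$
has an analytic solution $v(B)$. This solution tends to zero uniformly as $\varepsilon\to0$. Fix a small $\varepsilon$. On $\mathcal B$, let $h(B)$ list the other $n\gamma-K'\le d$ values $\rho_{ij}$, and set
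$$e_i=\Lambda\rho_i\quad(i\le n),\qquad e_i=0\quad(i>n).$$
Outside $\mathcal B$, set $h=0$ and $E=0$. Let $\xi$ be the indicator of $B\in\mathcal B$.

Put $c=\max\{N-2P,0\}$. Since $d^\star<\infty$ and $c<n$, we have $c\gamma<K'$. The first $c$ receivers are therefore clean, and at most $n-c\le P$ are corrupt. So $E$ is $d$-informed and satisfies (3). On the event $B\in\mathcal B$, which has positive probability, the perturbed model fits receivers $1,\dots,n$ by (11). One of them is corrupt because $\varepsilon\ne0$. Discarding the other $P$ receivers gives a false optimal solution.

*Case 3: $\gamma\ge1$, $N\le2P$ and $d\ge n-1$.* Choose $s\ge0$ outside the span of $s_1$, and let $w=[1,\dots,t_1^{L-1}]^T\otimes s$. Then $w\notin\mathcal R(W)$. Otherwise $w=O_Lx$ would give $O_\nu Zx=t_1O_\nu x$, so that $x$ is supported on its first coordinate and $s=Sx$ is a multiple of $s_1$.

Set $e_i=(b_{i1}/b_{11})w$ for $i\le n$, and $e_i=0$ otherwise. This corrupts at most $n\le P$ receivers, uses $n-1$ measurements, and satisfies (3). Replacing $s_1$ by $s_1+s/b_{11}$ fits receivers $1,\dots,n$, so the criterion fails almost surely.

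Finally, (7) is the statement $d^\star>0$. Here we use that $N>2P$ implies $n\ge2$, and that $(N-2P)\gamma\ge K$ implies $n\gamma>K$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Identify vectors in $\mathbb C^{LF}$ with $L\times F$ matrices, so that $\mathcal R(W)=\operatorname{span}\{\phi_ks_k^T\}$. A subscript such as $\Phi_{\mathcal A}$ selects columns.

**Lemma 4:** *Let $\Phi,S$ be any matrices with $K$ columns, and let $a<k_\Phi$, $c<k_S$ and $a+c\ge K$. Suppose that $x^TMy=0$ whenever $x^T\Phi_{\mathcal A}=0$ and $y^TS_{\mathcal C}=0$ for some sets with*
$$|\mathcal A|=a,\qquad|\mathcal C|=c,\qquad\mathcal A\cup\mathcal C=\{1,\dots,K\}.$$
*Then $M\in\operatorname{span}\{\phi_ks_k^T\}$.*

*Proof:* Note that $1\le a,c\le K-1$. If $|\mathcal A|=a-1$, take distinct $k,k'\notin\mathcal A$. Since $k_\Phi\ge a+1$, the annihilator of $\Phi_{\mathcal A}$ is the sum of those of $\Phi_{\mathcal A\cup\{k\}}$ and $\Phi_{\mathcal A\cup\{k'\}}$. So if $a+c>K$, the hypothesis also holds for $a-1$. We may thus assume $a+c=K$, and we induct on $a$.

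Let $a=1$, so that the $s_k$ are independent. If $y^TS=0$, then $My$ is a multiple of both $\phi_1$ and $\phi_2$, and is therefore zero. Hence $M=\sum_kf_ks_k^T$ for some vectors $f_k$. Choosing $y$ with $s_j^Ty=\delta_{jk}$ shows that $f_k$ is a multiple of $\phi_k$.

Let $a\ge2$. Pass to the quotient by $\phi_K$ in the first factor, and use only sets $\mathcal A\ni K$. The induction hypothesis applies to the first $K-1$ columns with parameters $(a-1,c)$. After subtracting a combination of the $\phi_ks_k^T$, each of which satisfies the hypothesis, we may assume $M=\phi_Kf^T$.

Now take any $\mathcal C\ni K$ of size $c$, with complement $\mathcal A$. Some $x$ annihilates $\Phi_{\mathcal A}$ but not $\phi_K$, so $f\in\mathcal R(S_{\mathcal C})$. Since $k_S\ge c+1$, these ranges intersect in the span of $s_K$. ∎

**Lemma 5:** *Let $K+1=r_1+\dots+r_m$ with integers $r_i\ge0$, and let $0\le p<m$. Suppose any $p+1$ of the $r_i$ sum to at most $k_S$, and any $m-p$ sum to at most $k_\Phi$. Fix $E$ satisfying (A3) and a set of $m$ receivers containing a corrupt one. For almost every $B$, no unconstrained model fits this set.*

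*Proof:* Number the receivers $1,\dots,m$, with $e_1\notin\mathcal R(W)$, and restrict $E$ and $B$ to them. Reorder the $r_i$ so that $r_1\ge1$.

For slices $Y_1,\dots,Y_m$, the Koszul flattening $\mathcal K(Y)$ has block rows indexed by the $p$-subsets $\mathcal I$ of $\{1,\dots,m\}$, and block columns indexed by the $(p+1)$-subsets. For $i\notin\mathcal I$, block $(\mathcal I,\mathcal I\cup\{i\})$ is $(-1)^{|\{j\in\mathcal I:j<i\}|}Y_i$. All other blocks vanish.

If $Y_i=b_i\phi s^T$, then $\mathcal K(Y)$ is the Kronecker product of the transposed matrix of exterior multiplication by $b$ with $\phi s^T$. Its rank is at most $R=\binom{m-1}{p}$ [12], [13]. Suppose a fit exists for a non-null set of $B$. Minors are polynomials, so
$$\operatorname{rank}\mathcal K(WB^T+E)\le KR\quad\text{for all }B. \tag{12}$$

Partition the sources arbitrarily into groups of sizes $r_1-1,r_2,\dots,r_m$. Let $[B_0]_{ik}=1$ if source $k$ is in group $i$, and $0$ otherwise. Writing $\delta_{\mathcal I}$ for coordinate vectors, we have
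$$\mathcal K_0:=\mathcal K(WB_0^T)=\sum_{\mathcal I}\ \sum_{i\notin\mathcal I}\ \sum_{k\in\text{group }i}\pm(\delta_{\mathcal I}\otimes\phi_k)(\delta_{\mathcal I\cup\{i\}}\otimes s_k)^T.$$
This sum has $KR$ terms. Each block row involves $m-p$ groups, so the left vectors are independent. Each block column involves $p+1$ groups, so the right vectors are independent. Thus $\operatorname{rank}\mathcal K_0=KR$.

Taking $B=B_0/\varepsilon$ in (12) gives $\operatorname{rank}(\mathcal K_0+\varepsilon\mathcal K(E))\le KR$ for all $\varepsilon$. Choose bases in which $\mathcal K_0=\mathrm{Diag}(I_{KR},0)$. The coefficients of $\varepsilon$ in the minors bordering the identity block must vanish. Therefore
$$\alpha^T\mathcal K(E)\eta=0\quad\text{whenever }\alpha^T\mathcal K_0=0\text{ and }\mathcal K_0\eta=0. \tag{13}$$

Fix $\mathcal I\not\ni1$. Let $\mathcal A$ be the union of the groups outside $\mathcal I$, and let $\mathcal C$ be the union of the groups in $\mathcal I\cup\{1\}$. These sets cover all sources. Both contain group 1, which has only $r_1-1$ members, so $|\mathcal A|<k_\Phi$ and $|\mathcal C|<k_S$.

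If $x^T\Phi_{\mathcal A}=0$ and $y^TS_{\mathcal C}=0$, then (13) applies to $\alpha=\delta_{\mathcal I}\otimes x$ and $\eta=\delta_{\mathcal I\cup\{1\}}\otimes y$. It gives $x^Te_1y=0$. Permuting the sources yields every covering pair of these sizes. Lemma 4 now gives $e_1\in\mathcal R(W)$, a contradiction. ∎

We turn to the theorem. Kruskal's theorem states that a $K$-term decomposition is essentially unique if its three Kruskal ranks sum to at least $2K+2$ [3], [4]. So the uniqueness assumed in (b) also holds in (a). Uniqueness implies that $W$ has full column rank, since a dependent column could be replaced by any other column with zero gains.

We claim that, for fixed $E$ and almost every $B$, no model fits a set of $m$ receivers containing a corrupt one.

*Case 1: $m\ge K+1$.* Give a corrupt receiver $i$ zero gains, and give $K$ other receivers the gain matrix $\tau I_K$. Since $[W,e_i]$ has rank $K+1$, these reports are independent for large $\tau$. They are therefore independent for almost every $B$.

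*Case 2: (a) holds and $m\le K$.* Put $\tau=K+1-m$. Condition (a) gives $1\le\tau\le\kappa-1\le k_S-2$. Apply Lemma 5 with parts $(\tau+1,1,\dots,1)$ and $p+1=k_S-\tau\le m-1$. Any $p+1$ parts sum to at most $k_S$. Any $m-p$ parts sum to at most
$$m-p+\tau=K+2-k_S+\tau\le k_\Phi.$$

*Case 3: $\kappa\ge1$ and $mr\ge K+1$, where $r=\lceil\kappa/3\rceil$.* Put $a=\lfloor k_\Phi/r\rfloor$, $c=\lfloor k_S/r\rfloor$ and $m'=\lceil(K+1)/r\rceil\le m$. Then $1\le c<m'$, and
$$r(a+c-1)\ge k_\Phi+k_S-3r+2\ge K+1.$$
Hence $m'-c+1\le a$. Split $K+1$ into $m'$ parts of size at most $r$. Apply Lemma 5, with $p=c-1$, to $m'$ of the receivers including a corrupt one.

This proves the claim. Now fix $\mathcal T$ of size $N-P=m+d$, and fix $E$. Call an $m$-subset $\mathcal T'\subset\mathcal T$ *bad* if an incorrect model fits it. This is a semialgebraic condition on the rows of $B$ in $\mathcal T'$. It holds only on a null set, by uniqueness if $\mathcal T'$ is clean and by the claim otherwise. It therefore forces a nonzero polynomial $f_{\mathcal T'}$ in those rows to vanish.

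The common complex zero set of the $f_{\mathcal T'}$ has codimension at least $d+1$. Indeed, on an irreducible component of codimension at most $d$, one can delete at most $d$ entries of $B$ so that the rest are algebraically independent. Some $\mathcal T'$ avoids the rows of the deleted entries, and then $f_{\mathcal T'}$ cannot vanish on that component.

Apply Lemma 3 to the set $\mathcal X_E$ on which every $\mathcal T'$ is bad. Almost surely some $\mathcal T'$ is not bad, so every model fitting $\mathcal T$ is correct. ∎

## APPENDIX C
## PROOF OF THEOREM 3

If $N-P<n_0$, use $Q$ to discard $P$ fixed receivers. The second assertion then follows from the definition of $n_0$.

Let $m=N-P-d\ge n_0+1$. As in Appendix B, $W$ has full column rank. Let $\Sigma$ be the closure of the set of $LF\times m$ matrices $(\Phi'\odot S')B'^T$. It is the closure of the image of a complex polynomial map, so it is an algebraic set. It is also invariant under scaling of columns.

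Fix $E$ and $m$ receivers, numbered so that $e_1\notin\mathcal R(W)$. Suppose their reports lie in $\Sigma$ for a non-null set of gains. Then they do so for all gains. Set $\beta_1=0$. For $i\ge2$, replace $\beta_i$ by $\beta_i/\varepsilon$ and multiply column $i$ by $\varepsilon$. Letting $\varepsilon\to0$ gives
$$[e_1,W\beta_2,\dots,W\beta_m]\in\Sigma\quad\text{for all }\beta_2,\dots,\beta_m.$$

Since $m-1\ge n_0$, we can choose these gains so that plain fitting of the last $m-1$ columns succeeds stably. Any sequence of models approaching the displayed matrix then has $\Phi'\odot S'\to W$ after permutation and scaling. Because $W$ has full column rank, the limit $e_1$ of the first columns lies in $\mathcal R(W)$. This is a contradiction.

Now call a set of $m$ receivers *bad* if some sequence of models has residual tending to zero on it, but does not converge to $W$ up to permutation and scaling. Its negation says that for every $\eta>0$ there is a $\delta>0$ such that each model with residual below $\delta$ is within $\eta$ of $W$ after permutation and scaling. Badness is therefore semialgebraic.

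For fixed $E$, badness holds only on a null set of gains. This follows from the definition of $n_0$ for a clean set, and from the preceding argument otherwise. The final argument of Appendix B now shows that, almost surely, every set of $N-P$ receivers contains an $m$-subset that is not bad.

A feasible sequence for (2) splits into finitely many subsequences, each of which retains a fixed set of $N-P$ receivers. If the cost tends to zero, then $\Phi'\odot S'\to W$ along each of them, after permutation and scaling. This is stable success. Applied to constant sequences, it shows that every optimal model is correct, which gives $d$-robustness. ∎
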